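# Asymptotic Equivalence of Adaptive and Independent Experiments under a Convergence of the Average Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *adaptive experiment*, the probability of choosing an action (the logging policy) changes with the observations. Several estimators are known to behave as if the data were independent and identically distributed (i.i.d.) once the *average logging policy* converges. This paper determines when the same is true of the whole experiment, in Le Cam's sense of asymptotic equivalence. Suppose that the mean outcomes are $\beta$-Hölder functions of a $d$-dimensional covariate with known distribution, and that the average policy converges in $L^q$ at rate $T^{-\gamma}$. We show that the critical exponent is
$$\gamma_q=\frac12\Big(1+\frac1q\Big)\frac{d}{2\beta+d}.$$
Above it, any two designs with the same limit are equivalent, even if their policies are deterministic or never converge. Below it, a randomized design with a single interim look can be at asymptotically maximal distance from its i.i.d. counterpart. For $1<q<\infty$, the exponent is strictly larger than that for nonadaptive designs. The positive result rests on an explicit conversion of one log into another, which applies to general outcome models.

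## 1 Introduction

Most statistical procedures are designed for i.i.d. samples. Bandit algorithms and response-adaptive trials produce dependent samples, because each action is chosen in light of earlier outcomes. Kato (2021) proposed that the time average of the logging policies should play the role of the propensity score. He showed asymptotic normality of doubly robust estimators when this average converges at a suitable rate, although the individual policies may fluctuate or equal zero.

Existing studies support this view in three ways. The first shows that particular estimators keep their i.i.d. limit distributions (Lai and Wei, 1982; Kato, 2021; Zhang and van der Laan, 2025; Shen et al., 2026). The second shows that the efficiency bound is the i.i.d. bound at the average policy (Armstrong, 2022; Li and Simchi-Levi, 2026). The third approximates an adaptive experiment in a $T^{-1/2}$-neighborhood of one parameter (Hirano and Porter, 2023).

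However, each of these results concerns one estimator, one smooth functional, or one neighborhood. They leave open whether the limit of the average policy determines what can be learned from the experiment. If it does, every confidence band, test and treatment rule for i.i.d. data has a counterpart for adaptive data with the same asymptotic performance, and conversely.

This paper answers the question at every polynomial rate of convergence except the critical one. With $\kappa=d/(2\beta+d)$, the critical exponents are as follows.

| Norm of convergence | $L^1$ | $L^2$ | $L^q$ | $L^\infty$ |
|---|---|---|---|---|
| Nonadaptive designs | $\kappa$ | $\kappa/2$ | $\kappa/\min(q,2)$ | $\kappa/2$ |
| Adaptive designs | $\kappa$ | $3\kappa/4$ | $\kappa(q+1)/(2q)$ | $\kappa/2$ |

Assumption 6 of Kato (2021) asks the product of the $L^2$ errors of the average policy and the outcome regression to be $o_p(T^{-1/2})$. At the minimax regression rate, this reads $\gamma>\kappa/2$. That rate thus gives equivalence when the convergence is uniform in the covariate. Under $L^2$ convergence it does not, and the exponent $3\kappa/4$ is needed.

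**Organization of this paper.** Section 2 gives the setting, and Section 3 reviews two tools and related work. Section 4 states the main theorem and reduces it to five lemmas. Section 5 gives examples, and Section 6 discusses the scope of the results. The appendices complete the proofs.

## 2 Problem Setting

### 2.1 Data-Generating Process

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$ fixed. Covariates and outcomes take values in standard Borel spaces. In period $t=1,\dots,T$, given the history $\Omega_{t-1}=(X_i,A_i,Y_i)_{i<t}$,
$$X_t\sim P_X,\qquad A_t\sim\pi_t(\cdot\mid X_t,\Omega_{t-1}),\qquad Y_t\sim Q_\theta(\cdot\mid A_t,X_t).$$
The distribution $P_X$ is known and $\theta\in\Theta$ is unknown.

A *design* is a sequence $\pi=(\pi_t)_{t\le T}$ of logging policies. It may depend on $T$ but not on $\theta$, and it may take the values $0$ and $1$. It is *nonadaptive* if no $\pi_t$ depends on the history. The *uniform design* $\pi^{\rm unif}$ has $\pi_t\equiv1/K$. The average logging policy is the random function
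$$\bar\pi_t(a\mid x)=\frac1t\sum_{i=1}^t\pi_i(a\mid x,\Omega_{i-1}).$$

Our sharp result concerns the following model.

**Definition 1 (Hölder model).** $P_X$ is uniform on $[0,1]^d$, the parameter is a function $f$, and $Q_f(\cdot\mid a,x)=F_{f(a,x)}$. For each $a$, the function $f(a,\cdot)$ and its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $1/2$. The derivatives of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $1/2$. The family $\{F_\mu:|\mu|\le1/2\}$ is known. Each $F_\mu$ has mean $\mu$ and is sub-Gaussian with variance proxy $1$, and
$$\chi^2(F_{\mu'}\,\|\,F_\mu)\le C(\mu'-\mu)^2 .$$

Examples are $F_\mu=\mathcal N(\mu,1)$ and the distribution on $\{-1,1\}$ with mean $\mu$. Every $\beta>0$ is allowed.

### 2.2 Comparison of Experiments

Let $P^\pi_\theta$ be the law of the *log* $\Omega_T$. The deficiency of $\pi$ with respect to $\pi'$ is
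$$\mathfrak d(\pi,\pi')=\inf_{\mathcal K}\sup_{\theta}\mathrm{TV}\big(\mathcal KP^\pi_\theta,\,P^{\pi'}_\theta\big)\in[0,1],$$
where $\mathcal K$ ranges over Markov kernels that do not depend on $\theta$. Two sequences of designs are *asymptotically equivalent* if both deficiencies tend to $0$ (Le Cam, 1986). A procedure for either design can then be applied to the converted log of the other. For losses in $[0,1]$, its risk changes by $o(1)$, uniformly over parameters, losses and procedures.

**Notations.** Let $\nu$ be the product of counting measure on $\mathcal A$ and $P_X$, and let $\|\cdot\|_q$ be the norm of $L^q(\nu)$. We write $x_+=\max(x,0)$. Limits are taken as $T\to\infty$, and "uniformly" refers to $\theta$. The positive constants $c$ and $C$ may change between lines and do not depend on $T$ or $\theta$.

## 3 Preliminaries of Experiment Comparison

### 3.1 Adding Observations to Independent Samples

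Synthetic observations are hard to detect when they are mixed at random among genuine ones. For distributions $Q,\hat Q$ and $0\le\lambda<1$,
$$\mathrm{KL}\big(Q\,\|\,(1-\lambda)Q+\lambda\hat Q\big)\le\frac{\lambda^2}{1-\lambda}\chi^2(\hat Q\,\|\,Q).\tag{1}$$
To see this, bound KL by $\chi^2$, and bound the mixture in the denominator below by $(1-\lambda)Q$. Mixing estimated observations into a sample is the principle of sample amplification (Axelrod et al., 2024).

### 3.2 Generating Dependent Samples from a Poisson Process

A *genuine pool* is a Poisson process of *positions* $(a,x,u)\in\mathcal A\times\mathcal X\times(0,\infty)$ with intensity $\nu\otimes du$, in which each point carries an independent outcome from $Q_\theta(\cdot\mid a,x)$. We call $u$ the height.

A design is run on a pool as follows. Start from $G_0=0$. In period $t$, increase $\xi$ until the graph of $G_{t-1}+\xi\pi_t$ meets an unused point. Call this value $\xi_t$, record the point as $(X_t,A_t,Y_t)$, and set $G_t=G_{t-1}+\xi_t\pi_t$.

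**Proposition 1 (Soft local times; Popov and Teixeira, 2015, Section 4).** *On a genuine pool, the resulting log has law $P^\pi_\theta$. The $\xi_t$ are i.i.d. standard exponential and independent of the log. Given the log and $(\xi_t)$, the points above $G_T$ are distributed as a genuine pool restricted to that region.*

Popov and Teixeira prove that, in one step with a density $g$, the point met has density $g$, the value $\xi$ is an independent standard exponential, and the remaining points, lowered by $\xi g$, form an independent copy of the process. Applying this successively with $g=\pi_t$ gives the statement.

### 3.3 Related Work

Closest to our question are Zhang and van der Laan (2025) and Shen et al. (2026). They prove local asymptotic normality and efficiency for stable adaptive designs. Global equivalence was developed for independent data by Brown and Low (1996) and Nussbaum (1996), and for nonadaptive random designs by Brown et al. (2002) and Reiß (2008). The value of additional i.i.d. observations was studied by Le Cam (1974) and Axelrod et al. (2024). We know of no earlier global equivalence theorem, or rate threshold, for response-adaptive designs in a nonparametric model.

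De Bernardini et al. (2018) used soft local times to compare the unordered sample of a Markov chain with an i.i.d. sample. Han and Niles-Weed (2024) made a related comparison for shuffled independent observations. Our conversion must also reproduce the time order and work without knowing the distribution. Li et al. (2011) replay a bandit algorithm on a uniformly randomized log, keeping a fraction $1/K$ of the periods. Our conversion keeps the horizon.

The counterexample uses random codebooks, as in Wyner (1975). Its recursive form was suggested by monotone Boolean functions with a sharp threshold and few pivotal coordinates (Talagrand, 1996; Mossel and O'Donnell, 2003).

## 4 Asymptotic Equivalence when the Average Logging Policy Converges

### 4.1 Convergence of the Average Logging Policy

Fix $c_0>0$. For each $\theta$, let $\bar\alpha_\theta$ be a policy with $\bar\alpha_\theta(a\mid x)\ge c_0$. This limit may depend on the unknown parameter.

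**Assumption 1.** $\sup_\theta P^\pi_\theta\big(\|\bar\pi_T-\bar\alpha_\theta\|_q>T^{-\gamma}\big)\to0$.

Only the final average is restricted. The individual policies need no positivity, smoothness or convergence.

**Theorem 1 (Critical exponent).** *In the Hölder model, let $1\le q\le\infty$, $\kappa=d/(2\beta+d)$ and $\gamma_q=\kappa(1+1/q)/2$.*

*(a) If $\gamma>\gamma_q$, any two designs satisfying Assumption 1 with the same limit are asymptotically equivalent. In particular, if the limit $\bar\alpha$ does not depend on $f$, each is equivalent to i.i.d. sampling with propensity score $\bar\alpha$.*

*(b) If $\gamma<\gamma_q$, there are designs $\pi$ with $\mathfrak d(\pi^{\rm unif},\pi)\to1$ that change their policy only once, have $\pi_t\ge1/(2K)$, and satisfy $\|\bar\pi_t-1/K\|_q\le T^{-\gamma}$ for every $t\le T$ and every history.*

*(c) For nonadaptive designs and a limit not depending on $f$, statements (a) and (b) hold with $\kappa/\min(q,2)$ in place of $\gamma_q$.*

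### 4.2 Equivalence above the Critical Exponent

Part (a) follows from a one-sided result for an arbitrary outcome model. Let $\pi$ be the design that was run and $\pi'$ the design to be reproduced.

**Assumption 2.** There are $r_T>0$ with $r_T\log T\to0$, an estimator $\hat Q$ based on $\lceil c_0T/3\rceil$ observations from the uniform design, and an estimator $\tilde Q$ based on the log of $\pi$, such that
$$\sup_{a,x}\chi^2\big(\hat Q(\cdot\mid a,x)\,\|\,Q_\theta(\cdot\mid a,x)\big)\le r_T^2$$
with probability tending to one uniformly, and likewise for $\tilde Q$.

**Assumption 3.** There are nonrandom functions $s_T:\mathcal A\times\mathcal X\to[0,c_0/4]$, not depending on $\theta$, such that each of
$$\int s_T^2\,d\nu,\qquad\int(\bar\alpha_\theta-s_T-\bar\pi_T)_+\,d\nu,\qquad\int(\bar\pi'_T-\bar\alpha_\theta-s_T)_+\,d\nu$$
is $o_p\big(1/(Tr_T^2)\big)$ uniformly. The second is evaluated under $\pi$ and the third under $\pi'$.

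**Theorem 2 (Conversion of logs).** *Under Assumptions 2 and 3, $\mathfrak d(\pi,\pi')\to0$.*

Put $\sigma=s_T+2T^{-1/2}\log T$, $\rho=6\sigma/c_0$ and $u_0=c_0T/3$. The kernel has three steps.

1. **Rebuild.** Draw i.i.d. standard exponentials $\xi_t$ and set $G_t=\sum_{i\le t}\xi_i\pi_i$. Place observation $t$ at height $G_t(A_t,X_t)$. Above $G_T$, generate Poisson positions with intensity $\nu\otimes du$ and give them outcomes from $\tilde Q$.
2. **Dilute.** Read the points below height $u_0$. Compute $\hat Q$ from the lowest $\lceil c_0T/3\rceil$ of them, or choose it arbitrarily if there are too few. Move every point with $u>u_0$ to height $u_0+(1+\rho(a,x))(u-u_0)$. Above $u_0$, add Poisson positions with intensity $\frac{\rho}{1+\rho}\nu\otimes du$ and outcomes from $\hat Q$.
3. **Replay.** Run $\pi'$ on the resulting pool and output its log.

The kernel uses neither $\theta$ nor $\bar\alpha_\theta$. We split its error into two parts, so that Theorem 2 follows from the triangle inequality.

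**Lemma 1.** *Under Assumptions 2 and 3, apply Steps 2 and 3 to a genuine pool. The resulting log and exponentials $(\xi'_t)$ are uniformly within total variation $o(1)$ of those from a run of $\pi'$ on a genuine pool.*

**Lemma 2.** *Under Assumptions 2 and 3, the outputs of Steps 2 and 3 on the rebuilt pool and on a genuine pool are uniformly within total variation $o(1)$.*

*Sketch of proof.* By (1), dilution costs at most $Tr_T^2\int\rho^2d\nu$ in KL divergence. It stretches the observed data enough that the replay reads only $o_p(r_T^{-2})$ of the outcomes invented in Step 1, each at a cost of $r_T^2$. Appendix B gives the full proofs.

In the Hölder model, partition $[0,1]^d$ into $k=\lceil T^{1/(2\beta+d)}\rceil^d\asymp T^\kappa$ equal cubes. For each action and cube, fit a polynomial of degree $\lceil\beta\rceil-1$ by least squares. Truncate the fit to $[-1/2,1/2]$ and call it $\hat f_T$. Appendix C proves the next lemma.

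**Lemma 3.** *For every design, outside an event of probability $O(T^{-3})$, the condition*
$$\max_aP_X\{x:\bar\pi_T(a\mid x)<c_0/2\}\le1/(2k)\tag{2}$$
*implies $\sup_{a,x}|\hat f_T-f|\le CT^{-\beta/(2\beta+d)}\log T$.*

*Proof of Theorem 1(a) and of sufficiency in (c).* Take $r_T=CT^{-\beta/(2\beta+d)}\log T$, so that $Tr_T^2\asymp T^\kappa\log^2T$.

For (a) with $q<\infty$, let $s_T=T^{-\gamma q/(q+1)}$. Since $(x-s_T)_+\le|x|^q/s_T^{q-1}$, the three integrals in Assumption 3 are $O(s_T^2)$ with probability tending to one. For $q=\infty$, take $s_T=T^{-\gamma}$, and the last two integrals vanish with probability tending to one. In both cases $Tr_T^2s_T^2\to0$, because $\gamma>\gamma_q$.

For (c), compare each design with i.i.d. sampling from $\bar\alpha$. The function $\bar\pi_T$ is now nonrandom, so we may take $s_T=\min(|\bar\pi_T-\bar\alpha|,c_0/4)$. In either direction, the three integrals are at most $C\|\bar\pi_T-\bar\alpha\|_2^2\le CT^{-\gamma\min(q,2)}$. Assumption 3 again holds.

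Wherever $\bar\pi_T<c_0/2$, the second integrand in Assumption 3 is at least $c_0/4$. Hence (2) holds with probability tending to one. It always holds for the uniform design. Lemma 3 therefore gives Assumption 2, and Theorem 2 applies in both directions. ∎

### 4.3 Nonequivalence below the Critical Exponent

Use the same $k$ cubes. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$. Let $\psi_j$ be the translate of $\epsilon_0k^{-\beta/d}\psi(k^{1/d}x)$ to cube $j$, where $\epsilon_0$ is a small constant. The functions
$$f(1,\cdot)=\sum_jh_j\psi_j,\quad h_j\in\{-1,0,1\},\qquad f(a,\cdot)=0\ \ (a\ne1)$$
belong to the model, and $T\int\psi_j^2\asymp\epsilon_0^2$.

Let $s\in(0,1/2]$, with $sT$ an integer. Our design is uniform for $(1-s)T$ periods and then selects a set $S$ of cubes. In the remaining periods it moves probability $1/(2K)$ from action 2 to action 1 on $S$. Thus
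$$\|\bar\pi_t-1/K\|_q\le s\,(|S|/k)^{1/q}\qquad(t\le T).\tag{3}$$

We first idealize the observations of action 1. Each cube receives three independent Poisson samples, called the *early*, *late* and *extra* layers. Their intensities with respect to $P_X$ are $(1-s)T/K$, $sT/K$ and $sT/(2K)$. The extra layer is seen only on $S$.

A *scheme* of size $D$ consists of four objects:

- a public random variable with finitely many values;
- an independent uniform sign $U$;
- a randomized encoding of these two into $h\in\{-1,1\}^D$;
- a set $S\subseteq\{1,\dots,D\}$ determined by the public variable and the early layers.

Let $m^-$ be the conditional mean of $U$ given the public variable and the early layers. Let $m$ also condition on the late layers, and let $m^+$ further condition on the extra layers in $S$. The *gain* and *cost* of the scheme are
$$g=\mathbb E(m^+-m)^2,\qquad N=\mathbb E|S|.$$

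**Lemma 4.** *(i) The scheme with $D=1$, $h=U$ and $S=\{1\}$ has $g\ge cs$.*

*(ii) Fix an integer $\ell\ge1$. Let $b=\lfloor k^{1/(\ell+4)}\rfloor$ and $s=\lceil Tb^{-(\ell+2)/2}\rceil/T$. For large $T$ there is a scheme with*
$$D=b^\ell,\qquad g\ge\frac{c}{b\log^\ell T},\qquad N\le b^{\ell/2}.$$

*Sketch of proof.* We combine $b$ copies of a scheme through a random codebook whose size is near the limit of detectability. Extra observations are requested only when a codeword is borderline, which has probability about $b^{-1/2}$. This multiplies the size by $b$, and both gain and cost by about $\sqrt b$. Repeating the construction selects only about $\sqrt D$ of the $D$ cubes and still achieves a gain of about $s\sqrt D$. Appendix D gives the full proof.

**Lemma 5.** *Place $n$ independent copies of a scheme on disjoint cubes, with $h_j=0$ elsewhere, and let $S$ be the union of their selections. Suppose that $ng^2\to\infty$, $nD/k\to0$ and $\mathbb P(|S|>B)\to0$. Let the design $\pi$ use $S$ if $|S|\le B$, and the empty set otherwise. Then the public variables can be fixed so that $\mathfrak d(\pi^{\rm unif},\pi)\to1$.*

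*Proof.* Let $e=\mathbb E(U-m)^2$, so that $\mathbb E(U-m^+)^2=e-g$. Say that a guess $z\in[-1,1]^n$ *succeeds* if
$$\frac1n\sum_{i=1}^n(U_i-z_i)^2\le e-g/2 .$$
In the Poisson idealization, $z_i=m_i^+$ succeeds with probability tending to one by Chebyshev's inequality.

Now let $z$ be any randomized function of the public variables and the early and late layers. Given these data and $z$, the $U_i$ are independent with means $m_i$. The average loss therefore has conditional variance $O(1/n)$ and conditional mean at least
$$\frac1n\sum_i(1-m_i^2)=e+O_p(n^{-1/2}).$$
The success probability tends to zero, uniformly over such guesses.

To return to the actual designs, label each of the last $sT$ periods independently as "action 1" with probability $1/K$, "action 1 only on $S$" with probability $1/(2K)$, or neither. This produces the three layers. In each of the two stages, the number of layer points in the $nD$ cubes is binomial with success probability at most $nD/k$. By Proposition 3, the layers are within total variation $2nD/k$ of their idealization, for every $h$.

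Given the early and late layers, the rest of the uniform log has a law free of $h$. The posterior mean $m_i^+$ depends only on the public variables and the pooled observed points, so it can be computed from the log of $\pi$ when $|S|\le B$. Hence some guess based on $\pi$ succeeds with probability $1-o(1)$, and every guess based on $\pi^{\rm unif}$ succeeds with probability $o(1)$.

Suppose that, along a subsequence, the deficiency were below $1-\epsilon$ for every value of the public variables. Choose a kernel for each value and follow it by the successful guess. This is a guess based on $\pi^{\rm unif}$ with success probability at least $\epsilon-o(1)$, a contradiction. ∎

*Proof of Theorem 1(b) and of necessity in (c).* For (b), use Lemma 4(ii) with $n=b^3$ and $B=b^{4+\ell/2}$. Then
$$ng^2\ge cb/\log^{2\ell}T,\qquad nD/k\le1/b,\qquad\mathbb P(|S|>B)\le nN/B\le1/b,$$
so Lemma 5 applies. Since $B/k\le b^{-\ell/2}$, the right side of (3) is, for every history, at most
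$$Cb^{-\ell(1+1/q)/2}\asymp T^{-\gamma_q\ell/(\ell+4)}.$$
Choose $\ell$ with $\gamma_q\ell/(\ell+4)>\gamma$. This proves (b) for large $T$. For the finitely many other $T$, use the uniform design.

For (c), use Lemma 4(i) and $B=n$, which gives a nonadaptive design. If $q\ge2$, take $n=\lfloor k/\log T\rfloor$ and $s\asymp k^{-1/2}\log T$. If $q<2$, take $n=\lceil\log^3T\rceil$ and $s\asymp1/\log T$. In both cases Lemma 5 applies, and (3) is at most $T^{-\kappa/\min(q,2)+o(1)}$. ∎

## 5 Examples

### 5.1 A Fluctuating Logging Policy

Suppose that a design keeps $\sup_{a,x}|\sum_{t\le T}(\pi_t-\bar\alpha)|\le\sqrt T$ for a fixed $\bar\alpha\ge c_0$. It may be deterministic and may use the outcomes in any way. Assumption 1 holds with $q=\infty$ and $\gamma=1/2>\kappa/2$. The design is therefore equivalent to i.i.d. sampling from $\bar\alpha$, for every $\beta>0$ and every $d$.

### 5.2 A Limit That Is Learned from the Data

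Let $\bar\alpha_f(\cdot\mid x)=\Gamma(f(1,x),\dots,f(K,x))$, where $\Gamma$ is a Lipschitz map into probability vectors with entries at least $c_0$. The fully sequential design uses $\pi_t=\Gamma(\hat f_{t-1})$, with $\hat f_0=0$. A two-stage design is uniform for $n=\lfloor c_0T\rfloor$ periods and then uses the policy $(T\,\Gamma(\hat f_n)-n/K)/(T-n)$.

**Corollary 1.** *If $\beta>d/2$, the fully sequential design and the two-stage design are asymptotically equivalent.*

*Proof.* Condition (2) holds for every estimator used, and the average policy of the two-stage design is $\Gamma(\hat f_n)$. Lemma 3 gives $\mathbb E\|\bar\pi_T-\bar\alpha_f\|_\infty\le CT^{-\beta/(2\beta+d)}\log T$ for both designs. Apply Theorem 1(a) with $q=\infty$ and $\kappa/2<\gamma<\beta/(2\beta+d)$. ∎

## 6 Discussion

Kato (2021) noted that his argument relies on the doubly robust form and does not evidently cover inverse probability weighting. Under Theorem 1(a) with a fixed limit, the form of the estimator is irrelevant: any statistic computed from the converted log has its i.i.d. limit distribution. This says nothing about the same statistic computed from the raw log. The conversion needs the realized logging policies as functions of the covariate, but not the algorithm that produced them.

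Theorem 1(b) does not contradict asymptotic normality for a single mean outcome. It shows that another decision problem can separate the experiments. Its design is a worst case, and we do not claim that common bandit algorithms behave this way.

Two questions remain open. We do not treat the boundary $\gamma=\gamma_q$. We also take $P_X$ as known, because the conversion draws new covariates from it.

## 7 Conclusion

We found the polynomial rate at which the average logging policy must converge for its limit to determine an adaptive experiment. Above this rate, logs of different designs can be converted into each other with vanishing error. Below it, one interim look can destroy equivalence. For $L^2$ convergence, adaptivity raises the critical exponent from $\kappa/2$ to $3\kappa/4$.

## Appendix A: Preliminaries

**Proposition 2 (Chain rule).** *Suppose that a rule sequentially reads a bounded number of distinct coordinates of a sequence. The KL divergence between its transcripts under $\otimes_iP_i$ and $\otimes_iP'_i$ is the expectation, under the first law, of the sum of $\mathrm{KL}(P_i\|P'_i)$ over the coordinates read.*

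**Proposition 3 (Barbour and Hall, 1984).** $\mathrm{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$.

**Proposition 4.** *Let $p,p'$ be product distributions on $\{-1,1\}^b$ with mean vectors $\mu,\mu'\in[-1/2,1/2]^b$. Then $\sum_w|p'(w)-p(w)|\ge c\min(1,|\mu'-\mu|)$, where $|\cdot|$ is the Euclidean norm and $c$ is absolute.*

*Proof.* Let $v=\mu'-\mu\neq0$. If $|v|>2$, pass to a subset of coordinates on which $1\le|v|\le2$. We may thus assume $|v|\le2$. Put $a=v/(2|v|)$. The expectation of $\exp(\mathrm i\,a\cdot w)$ under $p$ is $\prod_j(\cos a_j+\mathrm i\mu_j\sin a_j)$. Its modulus is at least $\prod_j\cos a_j\ge7/8$, and its argument is $\sum_j\arctan(\mu_j\tan a_j)$. By the mean value theorem, replacing $\mu$ with $\mu'$ increases the argument by between $0.45|v|$ and $0.55|v|<\pi/2$. The two expectations therefore differ by at least $\frac78\sin(0.45|v|)$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

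All bounds below are uniform in $\theta$. For large $T$, we have $\sigma\le c_0/3$.

### Step 1: Proof of Lemma 1

The number of points below $u_0$ is Poisson with mean $Ku_0\ge2c_0T/3$, and the lowest points of the pool are i.i.d. observations from the uniform design. So $\hat Q$ satisfies the bound in Assumption 2 with probability $1-o(1)$. For the analysis, replace $\hat Q$ by $Q_\theta$ when the bound fails. This costs $o(1)$ in total variation.

Above $u_0$, the moved points have intensity $(1+\rho)^{-1}\nu\otimes du$. After the addition, the positions therefore have the same law as in a genuine pool. Condition on all positions, without recording which were added, and on the outcomes below $u_0$. The other outcomes are then independent with laws $(Q_\theta+\rho\hat Q)/(1+\rho)$, whereas in a genuine pool they have laws $Q_\theta$.

Given the positions, the replay reads $T$ outcomes sequentially, and its transcript determines the log and $(\xi'_t)$. By Proposition 2 and (1), the KL divergence of the genuine run from the diluted run is at most
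$$r_T^2\,\mathbb E^{\pi'}_\theta\sum_{t}\rho(A_t,X_t)^2\le Tr_T^2\int\rho^2d\nu\le CTr_T^2\int s_T^2d\nu+Cr_T^2\log^2T\to0 .$$
Pinsker's inequality proves Lemma 1.

### Step 2: The Number of Missing Outcomes That Are Read

By Proposition 1, the rebuilt pool would be genuine if the outcomes above $G_T$ were drawn from $Q_\theta$. Work with this genuine version, and let $N_0$ be the number of its points above $G_T$ that the dilution and replay read. We show that $r_T^2N_0=o_p(1)$.

Define
$$\tau=\sqrt T\log T,\qquad H=T(\bar\alpha_\theta-\sigma),\qquad H'=u_0+(1+\rho)(H-u_0).$$
Since $H\ge2u_0$, we have $H'\ge H+\rho u_0=T(\bar\alpha_\theta+\sigma)$. Hence
$$H+\tau\le T(\bar\alpha_\theta-s_T),\qquad H'-\tau-1\ge T(\bar\alpha_\theta+s_T).\tag{4}$$
Let $N_1$ count the pool points with $G_T<u\le H$. Let $N_2$ count the periods in which the replay reads a point with new height above $H'$. Dilution maps $H$ to $H'$, so $N_0\le N_1+N_2$.

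For fixed weights $w_i\in[0,1]$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{i\le T}w_i(\xi_i-1)\Big|>\tau\Big)\le2e^{-c\log^2T}.\tag{5}$$
By Proposition 1, (4) and (5),
$$\mathbb E[N_1\mid\Omega_T]=\int\mathbb E[(H-G_T)_+\mid\Omega_T]\,d\nu\le T\int(\bar\alpha_\theta-s_T-\bar\pi_T)_+d\nu+o(1).$$
Assumption 3 and the conditional Markov inequality give $r_T^2N_1=o_p(1)$.

The count $N_2$ is a function of the replayed log and $(\xi'_t)$. By Lemma 1, it suffices to bound it in a genuine run of $\pi'$. There $(\xi'_t)$ is independent of the log. By (5) and a union bound over $t$, with probability $1-o(1)$,
$$N_2\le N_3:=\sum_{t}\mathbf 1\{t\bar\pi'_t(A_t\mid X_t)>H'(A_t,X_t)-\tau\}.$$
The sum of the conditional probabilities of these events given the past is
$$V=\int\sum_t\pi'_t\,\mathbf 1\{t\bar\pi'_t>H'-\tau\}\,d\nu\le\int(T\bar\pi'_T-H'+\tau+1)_+d\nu .$$
By (4) and Assumption 3, $r_T^2V=o_p(1)$. Stopping just before this predictable sum exceeds $v$ gives $\mathbb P(N_3>n)\le v/n+\mathbb P(V>v)$. It follows that $r_T^2N_3=o_p(1)$.

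### Step 3: Proof of Lemma 2

Fix $\epsilon>0$ and let $n=\lfloor\epsilon^2/r_T^2\rfloor$. Condition on the original log, the $\xi_t$, all positions, and the independent uniform variables used to generate the outcomes added in the dilution. With probability $1-o(1)$, the estimator $\tilde Q$ satisfies the bound in Assumption 2.

Dilution and replay now form a deterministic rule that reads outcomes sequentially. Stop it just before its $(n+1)$st reading above $G_T$. By Proposition 2, the KL divergence of the stopped transcript on the rebuilt pool from that on the genuine pool is at most $nr_T^2\le\epsilon^2$. If the transcripts agree and the rule was not stopped, the outputs agree. The total variation between the outputs is therefore at most
$$\epsilon+\mathbb P(N_0>n)+o(1)=\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, Lemma 2 follows. ∎

## Appendix C: Proof of Lemma 3

Fix an action $a$ and a cube $I$. Let $\phi(x)$ be the vector of monomials of degree at most $\lceil\beta\rceil-1$, in coordinates that rescale $I$ to the unit cube. Put $\chi_t=\mathbf 1\{A_t=a,X_t\in I\}$ and
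$$\Sigma=\sum_t\chi_t\phi(X_t)\phi(X_t)^\top,\qquad\bar\Sigma=T\int_I\bar\pi_T(a\mid x)\phi\phi^\top dx,\qquad Z=\sum_t\chi_t\phi(X_t)\{Y_t-f(a,X_t)\}.$$
Every entry of $\Sigma-\bar\Sigma$ and of $Z$ is a sum of martingale differences. Since $P_X(I)=1/k$, their conditional moment generating functions are at most $\exp(C\lambda^2/k)$ for $|\lambda|\le1$. Apply Chernoff's bound with $\lambda=\pm\sqrt{k/T}$, followed by a union bound. Outside an event of probability $O(T^{-3})$, all these entries, for all actions and cubes, are at most $4\sqrt{T/k}\log T=o(T/k)$ in absolute value.

For a polynomial $p$ with unit coefficient vector, take the infimum of $\int_Ep^2$ over subsets $E$ of the unit cube with volume at least $1/2$. This infimum is positive and continuous in the coefficients, so it is bounded below by compactness. Under (2), the smallest eigenvalue of $\bar\Sigma$, and hence of $\Sigma$, is thus at least $cT/k$. The entry of $\Sigma$ for the constant monomial also gives $\sum_t\chi_t\le2T/k$.

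On $I$, the function $f(a,\cdot)$ is within $Ck^{-\beta/d}$ of its Taylor polynomial. The normal equations therefore bound the error of the fit by
$$C\big(k^{-\beta/d}+\sqrt{k/T}\log T\big)\le CT^{-\beta/(2\beta+d)}\log T.$$
Truncation does not increase the error. ∎

## Appendix D: Proof of Lemma 4

Constants in this appendix may depend on $\ell$.

### Step 1: The Scheme with One Cube

For a layer of intensity $\lambda$, let $\Xi$ be the sum of $\psi_1(X)Y$ over its points, and let $v=\lambda\int\psi_1^2$. For small $\epsilon_0$ we have $v\le1$, and
$$\mathbb E[\Xi\mid U]=Uv,\qquad\mathbb E\,\Xi^2\le2v+v^2\le3v .$$
For the early layer, $v\asymp1$ and $\mathbb E[m\Xi]=\mathbb E[U\Xi]=v$. The Cauchy–Schwarz inequality gives $\mathbb Em^2\ge v/3\ge c$.

The laws of the early and late layers under $U=1$ and $U=-1$ have KL divergence at most $C\epsilon_0^2$. Their total variation equals $\mathbb E|m|$. So $\mathbb Em^2\le1/2$ for small $\epsilon_0$.

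For the extra layer, $v\asymp s$. This layer is independent of the others given $U$, so
$$\mathbb E[(m^+-m)\Xi]=\mathbb E[(U-m)\Xi]=v(1-\mathbb Em^2)\ge v/2.$$
Cauchy–Schwarz gives $g\ge v/12\ge cs$, which proves (i).

### Step 2: The Effect of the Late Layers

Every scheme of size $D$ satisfies
$$\mathbb E(m-m^-)^2\le Cs\sqrt D.\tag{6}$$
Indeed, $m$ is a function of the public variable and the pooled early and late layers. Evaluate this function after replacing the late layers by artificial ones with outcomes from $F_0$. Given $h$, inequality (1) shows that the genuine and artificial pooled samples have KL divergence at most $Cs^2DT\int\psi_1^2\le Cs^2D$.

This gives a randomized estimator of $U$ from the early data with squared error at most $\mathbb E(U-m)^2+Cs\sqrt D$. Its error is at least $\mathbb E(U-m^-)^2=\mathbb E(U-m)^2+\mathbb E(m-m^-)^2$, and (6) follows.

### Step 3: Combining $b$ Schemes

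Take $b$ and $s$ as in (ii), so that $s\asymp b^{-(\ell+2)/2}$. We construct, for $l=0,\dots,\ell$, a scheme with
$$D=b^l,\qquad\mathbb Em^2\ge c,\qquad g\ge c\,s\,b^{l/2}/\log^lT,\qquad N\le b^{l/2}.\tag{7}$$
Step 1 gives the case $l=0$, and the case $l=\ell$ proves (ii). Suppose that (7) holds for some $l<\ell$.

Take $b$ copies of this scheme, with independent public variables and encoding randomness. Given a word $W\in\{-1,1\}^b$, let the sign of copy $i$ equal $W_i$ with probability $3/4$ and $-W_i$ otherwise, independently over $i$. Regard $m_i^-,m_i,m_i^+$ and $S_i$ as fixed functions of the data of copy $i$, which include its public variable.

Let $\mathbb P_0$ be the law when $W$ is uniform. Under $\mathbb P_0$ the copies are i.i.d. By Bayes' formula, their early and late data given $W=w$ have density
$$L(w)=\prod_{i=1}^b(1+w_im_i/2)$$
relative to $\mathbb P_0$. The posterior of $W$ under $\mathbb P_0$ is $p(w)=2^{-b}L(w)$. Define $L^\pm$ and $p^\pm$ in the same way from $m_i^\pm$.

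Put $\iota=\mathbb E_0\log_2(1+W_1m_1/2)$. Pinsker's inequality gives $\iota\ge\mathbb Em^2/8\ge c$. Let
$$\mathcal M=\{2^i:\ i\in\mathbb Z,\ |i-b\iota|\le2\sqrt b\log T\}.$$
For large $T$, this is a set of positive integers with $|\mathcal M|\sim4\sqrt b\log T$.

The new scheme is defined as follows, with $\Lambda=8(\ell+2)$.

- Its public variable consists of those of the copies, a uniform $M\in\mathcal M$, and independent uniform words $w^1,\dots,w^M$.
- If its sign $U_*$ is $-1$, then $W$ is uniform and independent of these words. If $U_*=1$, then $W=w^j$ for a uniform index $j$.
- It selects $\bigcup_iS_i$ on the event
$$E=\{e^{-\Lambda}\le L^-(w^j)/M\le32e^\Lambda\text{ for some }j\},$$
and selects nothing otherwise.

We mark its quantities with a star and identify $\mathbb P_0$ with its law given $U_*=-1$. Let
$$R=\frac1M\sum_jL(w^j),\qquad R^+=\frac1M\sum_jL^+(w^j).$$
Then $m_*=(R-1)/(R+1)$. On $E$, we have $m_*^+=(R^+-1)/(R^++1)$, and the law of the data has density $(1+R^+)/2$ relative to $\mathbb P_0$. Off $E$, we have $m^+_*=m_*$. Therefore
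$$g_*=\mathbb E_0\Big[\mathbf 1_E\,\frac{2(R^+-R)^2}{(1+R)^2(1+R^+)}\Big].\tag{8}$$

### Step 4: Typical Words

Call $w$ *typical* if
$$|\log_2L(w)-b\iota|\le\sqrt b\log T\quad\text{and}\quad|\log\{L(w)/L^-(w)\}|\le\Lambda .$$
We claim that
$$\mathbb P_0(W\text{ is not typical})\le4b^{-(\ell+2)}.\tag{9}$$
By Hoeffding's inequality, the first condition fails with probability at most $2e^{-c\log^2T}$.

For the second, write $\log\{L(W)/L^-(W)\}=\sum_iJ_i$, with one i.i.d. term for each copy. We have $|J_i|\le|m_i-m_i^-|\le2$. Since $l\le\ell-1$, (6) gives $\mathbb E_0J_i^2\le Cb^{-3/2}$. Averaging over the posterior of $W_i$ gives $\mathbb E_0e^{-J_i}=1$, so $|\mathbb E_0J_i|\le C\,\mathbb E_0J_i^2$. With $\lambda=(\log b)/8$,
$$\mathbb E_0e^{\pm\lambda\sum_iJ_i}\le\big(1+C\lambda^2e^{2\lambda}b^{-3/2}\big)^b=1+o(1).$$
The second condition thus fails with probability at most $3e^{-\lambda\Lambda}=3b^{-(\ell+2)}$. This proves (9).

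Given either value of $U_*$, the word $W$ and the data of the copies have their $\mathbb P_0$-law and are independent of $M$, once the codebook is averaged out. Given $U_*=1$, we have $R\ge L(W)/M$. With probability at least $1/5$, the word $W$ is typical and $\log_2M\le b\iota-\sqrt b\log T-2$. In that case $R\ge4$ and $m_*\ge3/5$. Hence $\mathbb Em_*^2\ge c$.

### Step 5: The Cost

Condition on $U_*$, $M$ and the early data of the copies. Let
$$A_M=\{w:e^{-\Lambda}\le L^-(w)/M\le32e^\Lambda\}.$$
If $U_*=1$, the chosen codeword lies in $A_M$ with probability $p^-(A_M)$. Every codeword that was not chosen is uniform, and lies in $A_M$ with probability $2^{-b}|A_M|\le e^\Lambda p^-(A_M)/M$. So $E$ has conditional probability at most $(1+e^\Lambda)p^-(A_M)$.

Each word belongs to $A_M$ for a bounded number of $M\in\mathcal M$. Averaging over $M$ shows that $E$ has probability at most $C/|\mathcal M|$ given the early data of the copies. These data determine the sets $S_i$, so for large $T$,
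$$N_*\le CbN/|\mathcal M|\le\sqrt b\,N.$$

### Step 6: The Gain

Work under $\mathbb P_0$ and condition on all observed data of the copies, including the extra layers in each $S_i$. Put
$$\Delta(w)=\Big|\frac{L^+(w)}{L(w)}-1\Big|,\qquad\bar\Delta=\sum_wp(w)\Delta(w)=\sum_w|p^+(w)-p(w)|\le2 .$$
Let $B_M$ be the set of typical words with $16M\le L(w)<32M$ and $\Delta(w)\ge\bar\Delta/2$. Given $M$, let $E_j$ be the event that
$$w^j\in B_M,\qquad\frac1M\sum_{j'\ne j}L(w^{j'})\le4,\qquad\frac1M\sum_{j'\ne j}|L^+(w^{j'})-L(w^{j'})|\le4\bar\Delta .$$
The last two conditions are independent of $w^j$. By Markov's inequality, they hold together with probability at least $1/2$. The events $E_j$ are disjoint, because $L/M\ge16$ on $B_M$. They are contained in $E$, because the words of $B_M$ are typical.

On $E_j$, we have $R\le36$ and
$$|R^+-R|\ge16\Delta(w^j)-4\bar\Delta\ge8\Delta(w^j).$$
Since $1+R^+\le37+|R^+-R|$, the integrand in (8) is at least
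$$c\,\Delta(w^j)\min\{\Delta(w^j),1\}\ge c\,\Delta(w^j)\bar\Delta/2 .$$
Sum over $j$ and use $M2^{-b}\ge p(w)/32$ for $w\in B_M$. The conditional expectation of the integrand, given $M$ and the data, is then at least
$$c\,\bar\Delta\sum_{w\in B_M}p(w)\Delta(w).$$

The sets $B_M$, $M\in\mathcal M$, cover all typical words with $\Delta(w)\ge\bar\Delta/2$. Words with $\Delta(w)<\bar\Delta/2$ contribute at most $\bar\Delta/2$ to $\sum_wp(w)\Delta(w)$. Words that are not typical contribute at most their mass under $p+p^+$, whose expectation is $2\,\mathbb P_0(W\text{ is not typical})$. Averaging over $M$ and the data, and using (9) and $\bar\Delta\le2$, we obtain
$$g_*\ge\frac{c}{|\mathcal M|}\Big(\tfrac12\mathbb E_0\bar\Delta^2-16b^{-(\ell+2)}\Big).\tag{10}$$

Finally, $p$ and $p^+$ are product distributions with means $m_i/2$ and $m_i^+/2$. The variables $v_i=(m_i^+-m_i)/2$ are i.i.d. under $\mathbb P_0$, with $v_i^2\le1$ and $\mathbb E_0v_i^2=g/4$. By Proposition 4,
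$$\mathbb E_0\bar\Delta^2\ge c\,\mathbb E_0\big[1-e^{-\sum_iv_i^2}\big]\ge c\{1-(1-g/8)^b\}\ge c\min(1,bg).$$
For $0\le l<\ell$, the quantity $sb^{1+l/2}/\log^lT$ tends to zero and is of larger order than $b^{-(\ell+2)}$. So (7) and (10) give
$$g_*\ge\frac{c\,s\,b^{1+l/2}}{|\mathcal M|\log^lT}\ge\frac{c\,s\,b^{(l+1)/2}}{\log^{l+1}T}.$$
Together with Steps 4 and 5, this proves (7) for $l+1$ and completes the induction. ∎
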